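# The Price of Invariance in Linear Factor Models with Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear Gaussian factor model, the conditional mean of the outcome is a sufficient representation of the $k$ covariates, and its *leakage*, the mutual information with their measurement errors, vanishes as $k$ grows. We determine how much of this survives with non-Gaussian errors. The factors and the outcome remain Gaussian, the parameters are known, and the loadings are bounded with a nondegenerate limiting distribution. The errors are i.i.d., with a smooth log-density whose derivatives of order two and higher are bounded.

First, for any fixed number of factors and any fixed $R>0$, the least information about the outcome lost by a representation with leakage at most $R$ is asymptotic to $c\,e^{-2R}k^{-3}$. The constant $c>0$ is a version of Efron's statistical curvature. Second, for one factor we find the exact asymptotic trade-off for all leakage budgets of order $\log k$, provided the second derivative of the log-density is not a trigonometric polynomial. It is given by reverse water-filling over the posterior cumulants. Finally, we show that with two factors and skewed errors the exponent of the loss can jump at leakage $\frac12\log k$.

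## 1 Introduction

A representation is a summary of covariates that is later used in their place. Achille and Soatto (2018) ask two things of it. It should be *sufficient*, keeping all that the covariates say about an outcome. It should also be *invariant*, carrying no information about nuisances that move the covariates but not the outcome.

Montiel Olea and Velez (2022) show that these demands are asymptotically compatible in the linear Gaussian factor model. There the conditional mean of the outcome is sufficient and solves every downstream task, while its mutual information with the measurement errors tends to zero. They note that their derivation relies on normality.

We ask how close any representation can come to this ideal once the measurement errors are not Gaussian. The representation may be nonlinear, randomized, and of any dimension. We call the information it discards about the outcome its *sufficiency loss*, and the information it carries about the errors its *leakage*.

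The obstruction is that, with non-Gaussian errors, some realizations of the covariates locate the factors more precisely than others. A forecaster benefits from knowing the realized precision. But that precision is, to leading order, a function of the errors alone, so reporting it is leakage. We compute the resulting trade-off under the smoothness and loading conditions of Section 2.

**The Price of Asymptotic Invariance.** Proposition 1 shows that every asymptotically invariant representation has sufficiency loss at least $(c-o(1))k^{-3}$, for an explicit $c$ that is positive whenever the errors are not Gaussian. A rounded conditional mean attains the bound. Allowing a fixed leakage of $R$ nats multiplies the optimal loss by $e^{-2R}$, asymptotically.

**The Trade-off to Every Order.** Proposition 2 treats one factor, under a nondegeneracy condition that logistic and Student errors satisfy. The $n$-th posterior cumulant, for $n\ge2$, acts as a Gaussian source with variance of order $k^{-(2n-1)}$, and the best representation divides its leakage among these sources by reverse water-filling. In particular, a loss of order $k^{-(2p+3)}$ costs $\frac{p(p+1)}2\log k$ nats to leading order.

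**Downstream Tasks.** The sufficiency loss is the excess risk in density forecasting. Within our class of error laws, this task can be solved with bounded leakage if and only if the errors are Gaussian (Corollary 1).

**Several Factors.** Proposition 1 holds for budgets up to $r\log k$ with $r<1/2$. Proposition 3 shows that the threshold $1/2$ cannot be raised in general. With skewed errors, a factor that is irrelevant for the outcome can hide the finer digits of the realized precision.

**Relation to Earlier Work.** The statistical ingredients are classical. Fisher (1934) observed that the shape of the likelihood in a location model is ancillary. Efron (1975) expressed the Fisher information lost by the maximum likelihood estimator through statistical curvature, and Efron and Hinkley (1978) tied that curvature to the fluctuations of observed information. Michel (1978) and Suzuki (1978) showed that appending log-likelihood derivatives to an estimator gives sufficiency to successively higher orders. Amari (1985, Chapter 7) related the successive gains to higher-order curvatures. These works evaluate particular statistics or regular classes of estimators, and impose no information constraint.

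Hayashi and Tan (2018) find the memory needed to store an approximately sufficient statistic, and the information bottleneck of Tishby et al. (2000) constrains the information kept about all the covariates. Both criteria charge for recording the location of the likelihood, which is almost free under the leakage criterion. Reverse water-filling is the standard rate-distortion formula for Gaussian sources (Cover and Thomas, 2006, Chapter 10). Our contribution is the lower bound over all representations, with a construction that matches its constant. We know of no earlier result of this kind.

**Outline.** Section 2 states the model and the two main results. Section 3 interprets them in terms of decisions, Section 4 gives the example with several factors, and Section 5 concludes. The propositions are proved in Appendix A.

## 2 Model and Main Results

The outcome $y$ and the covariates $x=(x_1,\dots,x_k)$ satisfy
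$$y=\alpha'z+u,\qquad x_j=\beta_j'z+v_j,\quad j=1,\dots,k. \tag{1}$$
Here $z\sim\mathcal N(0,\mathbb I_d)$, $u\sim\mathcal N(0,\sigma_u^2)$ and $v=(v_1,\dots,v_k)$ are independent. The dimension $d$, the vector $\alpha\ne0$ and the scale $\sigma_u>0$ stay fixed as $k\to\infty$. The parameters and the error law are known. Logarithms are natural.

**Assumption 1.** The $v_j$ are i.i.d. with a fixed density $e^{-\psi}$, where $\psi\in C^\infty(\mathbb R)$ and $\psi^{(n)}$ is bounded for each $n\ge2$.

**Assumption 2.** The loadings are uniformly bounded. Their empirical distribution converges weakly to the law of a vector $B$, and $\Sigma_\beta\equiv\mathbb E[BB']$ is nonsingular.

Assumption 1 covers Gaussian, logistic and Student errors, including the Cauchy. Errors with different known scales can be accommodated by rescaling each covariate.

### 2.1 Sufficiency Loss and Leakage

**Definition 1 (Representation).** A representation $T$ is a measurable function of $x$ and of randomness independent of $(z,u,v)$, with values in a standard Borel space. Its *sufficiency loss* is $I(y;x\mid T)$ and its *leakage* is $I(T;v)$.

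In the terminology of Montiel Olea and Velez (2022), $T$ is sufficient when the first quantity is zero. A sequence of representations is asymptotically invariant when the second tends to zero.

**Definition 2 (Frontier).** The least sufficiency loss at leakage budget $R$ is
$$D_k(R)\equiv\inf\{I(y;x\mid T):\ I(T;v)\le R\}. \tag{2}$$

### 2.2 The Price of Asymptotic Invariance

Let $V$ have density $e^{-\psi}$ and be independent of $B$. Write
$$\psi_n\equiv\psi^{(n)}(V)-\mathbb E[\psi^{(n)}(V)],\qquad J\equiv\mathbb E[\psi''(V)],\qquad w\equiv(J\Sigma_\beta)^{-1}\alpha .$$
The number $J>0$ is the Fisher information of the error law. Define
$$\Gamma_2\equiv\min_{a\in\mathbb R^d}\mathbb E\Big[\big((w'B)^2\psi_2-(a'B)\psi_1\big)^2\Big], \tag{3}$$
$$\lambda_{2,k}\equiv\frac{\Gamma_2}{4\sigma_u^4\,k^3}. \tag{4}$$

**Proposition 1.** Suppose Assumptions 1 and 2 hold and the errors are not Gaussian. Then $\Gamma_2>0$. Fix $0<r<1/2$ and let $0\le R_k\le r\log k$.

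i) The frontier satisfies $D_k(R_k)\ge(1-o(1))\,\lambda_{2,k}\,e^{-2R_k}$.

ii) If also $kR_k\to\infty$, then
$$D_k(R_k)=(1+o(1))\,\lambda_{2,k}\,e^{-2R_k}. \tag{5}$$

iii) The conditional mean $\mathbb E[y|x]$, rounded to the nearest point of $k^{-3}\mathbb Z\cap[-k,k]$, has leakage $O(1/k)$ and sufficiency loss $(1+o(1))\lambda_{2,k}$.

The proof is in Appendices A.2 and A.3. Two comments are in order.

First, the rounded conditional mean is asymptotically optimal among all asymptotically invariant representations. Adding coordinates to it cannot improve even the leading constant of its loss, unless leakage stays bounded away from zero.

Second, the constant is easy to compute. With one factor and unit loadings, $\Gamma_2=\alpha^4\gamma^2/J^2$, where $\gamma^2$ is Efron's squared curvature of the location family. Logistic errors have $J=1/3$ and $\gamma^2=1/5$, so for fixed $R>0$,
$$D_k(R)\sim\frac9{20}\Big(\frac{\alpha}{\sigma_u}\Big)^4\frac{e^{-2R}}{k^3}.$$
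For Cauchy errors, $9/20$ becomes $5/2$.

### 2.3 The Trade-off to Every Order

Once the posterior variance has been reported accurately, it pays to report the posterior skewness, and then higher cumulants. The next condition makes each of them a new source of randomness.

**Assumption 3.** The function $\psi''$ is not a trigonometric polynomial, that is, a finite sum of terms $a\cos(\omega v+b)$ with real $a,b,\omega$.

Logistic and Student errors qualify, because their $\psi''$ is nonzero and vanishes at infinity. The excluded laws are examples of the finite-dimensional exponential location families studied by Dynkin (1951).

For $d=1$ and $n\ge2$, extend (3) and (4) by
$$\Gamma_n\equiv\min_{a\in\mathbb R^{n-1}}\mathbb E\Big[\Big((wB)^n\psi_n-\sum_{i<n}a_iB^i\psi_i\Big)^2\Big],\qquad \lambda_{n,k}\equiv\frac{\Gamma_n}{2\,n!\,\sigma_u^{2n}\,k^{2n-1}}. \tag{6}$$
The reverse water-filling value is
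$$W_{k,m}(R)\equiv\min\Big\{\sum_{n=2}^m\lambda_{n,k}e^{-2\rho_n}:\ \rho_n\ge0,\ \sum_{n=2}^m\rho_n\le R\Big\}. \tag{7}$$

**Proposition 2.** Suppose $d=1$ and Assumptions 1–3 hold. Then every $\Gamma_n$ is positive. Fix an integer $m\ge2$ and $0<r<m(m-1)/2$. If $0\le R_k\le r\log k$, then $D_k(R_k)\ge(1-o(1))W_{k,m}(R_k)$. If also $kR_k\to\infty$, then
$$D_k(R_k)=(1+o(1))\,W_{k,m}(R_k).$$

The proof is also in Appendices A.2 and A.3. An asymptotically optimal representation consists of the rounded conditional mean together with noisy copies of the orthogonalized posterior cumulants.

Since $m$ is arbitrary, all budgets of order $\log k$ are covered. If $p\ge1$ is an integer and $p(p-1)/2<r<p(p+1)/2$, take $m=p+1$. For large $k$ the minimum in (7) makes the $p$ terms equal, which gives
$$D_k(r\log k)\sim p\,(\lambda_{2,k}\cdots\lambda_{p+1,k})^{1/p}\,k^{-2r/p}\asymp k^{-(p+2+2r/p)}. \tag{8}$$
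The exponent is piecewise linear in $r$, with kinks at the triangular numbers. Losses of order $k^{-5}$, $k^{-7}$ and $k^{-9}$ cost $\log k$, $3\log k$ and $6\log k$ nats to leading order.

## 3 Downstream Tasks

Following Montiel Olea and Velez (2022), a representation *solves* a task if some decision rule based on it has the same risk as the best rule based on $x$.

Consider density forecasting, where the action is a density $a(\cdot)$ and the loss is $-\log a(y)$. The best risks given $T$ and given $x$ are the corresponding conditional differential entropies of $y$. Their difference is $I(y;x\mid T)$. Thus $D_k(R)$ is the least excess risk in this task at leakage $R$.

**Corollary 1.** Under Assumptions 1 and 2, density forecasting can be solved for all large $k$ with bounded leakage if and only if the errors are Gaussian. If they are not, any sequence of representations that solves it has
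$$\liminf_{k\to\infty}\frac{I(T;v)}{\log k}\ge\frac12 .$$
If moreover $d=1$ and Assumption 3 holds, this ratio tends to infinity.

*Proof.* The Gaussian case follows from Proposition 1 of Montiel Olea and Velez (2022). For the other claims, a solution with $I(T;v)\le r\log k$ along a subsequence would give $D_k(r\log k)=0$ there. Our Proposition 1 rules this out for $r<1/2$, and Proposition 2 rules it out for every $r$. ∎

## 4 Extensions

With several factors, the posterior variance of $\alpha'z$ can depend slightly on factors that do not enter $y$. The errors move this variance by order $k^{-3/2}$, while those factors can move it by order $k^{-2}$. Digits below the second scale then reveal almost nothing more about the errors.

The relevant direction is the minimizer in (3),
$$a^*=\mathbb E[\psi'''(V)]\,(J\Sigma_\beta)^{-1}\,\mathbb E[(w'B)^2B]. \tag{9}$$

**Proposition 3.** Suppose Assumptions 1 and 2 hold, and $a^*$ and $\alpha$ are linearly independent. Then there is a constant $C$ such that, for every $\epsilon>0$,
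$$D_k\big(\tfrac12\log k+C\big)=O(k^{-5+\epsilon}).$$

The proof is in Appendix A.4. Formula (5) would give order $k^{-4}$ at this budget, so Proposition 1 fails in this setting for every $r>1/2$. The exponent of the loss approaches $4$ as $r\uparrow1/2$ and is at least $5$ for $r>1/2$.

For an example, let $d=2$ and $\alpha=(1,2)'$, and let the loadings alternate between the two coordinate vectors. Take $\psi(v)=v^2/2+\tau\sin v+\text{const}$, with $\tau\neq0$ small. Then $a^*$ is a nonzero multiple of $(1,4)'$.

## 5 Conclusion

Among the smooth error laws considered here, only the Gaussian permits representations that are both sufficient and asymptotically invariant. For the others, invariance has a price of order $k^{-3}$, with a constant determined by statistical curvature. With one factor and Assumption 3, the higher curvatures determine the trade-off at every polynomial accuracy.

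We have not determined the frontier for $d\ge2$ at budgets of $\frac12\log k$ and above. Estimated parameters and nonsmooth error densities are also outside our results.

## A Proofs of Main Results

### A.1 Conventions

After dividing $y$ by $\sigma_u$, we may take $\sigma_u=1$. We prove Propositions 1 and 2 together. *Case I* is the setting of Proposition 1, with $m=2$. *Case II* is the setting of Proposition 2. The five lemmas used below are stated and proved in Appendix A.5.

Positive constants $c,C$ do not depend on $k$. An event is *overwhelming* if its complement has probability $O(k^{-A})$ for every $A$. We write $X=O_*(a_k)$ if $\|X\|_{L^p}=O(k^\epsilon a_k)$ for all $p<\infty$ and $\epsilon>0$. In that case $|X|\le k^\epsilon a_k$ is overwhelming for every $\epsilon>0$. Conversely, a variable with polynomially bounded moments contributes less than any power of $k$ outside an overwhelming event.

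We write $\phi$ for the standard normal density, $\mathsf h$ for differential entropy, and $\mathsf h_0=\frac12\log(2\pi e)$.

Put $\lambda_n=\lambda_{n,k}$ and $W_k=W_{k,m}(R_k)$. The arithmetic–geometric mean inequality gives the lower bound in
$$c\,k^{-(m+1)-2r/(m-1)}\le W_k\le Ck^{-3}. \tag{10}$$
Hence $k^{-2m-1+\epsilon}=o(W_k)$ for small $\epsilon$. Also, changing the budget in (7) by $\epsilon$ changes the value by a factor of at most $e^{2\epsilon}$.

Let $\kappa_n$ be the $n$-th cumulant of $\alpha'z$ given $x$, so that $\kappa_1=\mathbb E[y|x]$. Each $\kappa_n$ has moments of all orders bounded in $k$. Let $\lfloor\cdot\rceil$ denote rounding to $k^{-m-1}\mathbb Z\cap[-k,k]$.

Lemma 2 provides constants $\bar\kappa_n$ and lower triangular matrices $L_k$, indexed by $2,\dots,m$, which converge to a matrix with diagonal entries $\sqrt{\Gamma_n}>0$. Define $\eta=(\eta_2,\dots,\eta_m)$ by
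$$\kappa_n=\bar\kappa_n+k^{1/2-n}(L_k\eta)_n,\qquad 2\le n\le m. \tag{11}$$
If $\hat\kappa$ and $\hat\eta$ are related in the same way, then, uniformly in both vectors,
$$\sum_{n=2}^m\frac{(\kappa_n-\hat\kappa_n)^2}{2\,n!}=(1+o(1))\sum_{n=2}^m\lambda_n(\eta_n-\hat\eta_n)^2. \tag{12}$$
Indeed, in terms of the variables $k^{1/2-i}(\eta_i-\hat\eta_i)$, the off-diagonal coefficients in (11) are $k^{i-n}(L_k)_{ni}=O(1/k)$.

### A.2 Proof of Propositions 1 and 2: Lower Bounds

Take any sequence of representations with $I(T;v)\le R_k$, and put $\delta=I(y;x\mid T)$. It suffices to consider the indices $k$ for which $\delta\le W_k$. Let $\hat\kappa_n$ be the cumulants of $\alpha'z$ given $T$, and define $\hat\eta$ from them as in (11).

*Step 1: $T$ estimates a nearly Gaussian vector.* Take $G$ and $\Phi_t$ from Lemma 3, and set $\tilde G=\Phi_{\hat\kappa_1}(G)$. Let $\mathcal E$ be the intersection of the events in Lemma 3 and Lemma 4(i) with the overwhelming event $|\hat\kappa_1|\le k^{1/10}$. Then $\varepsilon_k\equiv\mathbb P(\mathcal E^c)=O(k^{-c})$. Define
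$$e_n=\mathbb E[(\tilde G_n-\hat\eta_n)^2\mathbf 1_{\mathcal E}],\qquad 2\le n\le m .$$
By Lemma 4(i) and (12),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{n=2}^m\lambda_n(\eta_n-\hat\eta_n)^2\Big]\le(1+o(1))\delta,\qquad \mathbb E[\mathbf 1_{\mathcal E}(\kappa_1-\hat\kappa_1)^2]\le3\delta .$$
Lemma 3 and Minkowski's inequality now give
$$\sum_{n=2}^m\lambda_ne_n\le\delta+o(W_k). \tag{13}$$

*Step 2: Dividing the budget.* The vector $G$ is generated from $v$ and independent randomness, so $I(T;G)\le R_k$. Given $T$, the map $G\mapsto\tilde G$ is a diffeomorphism with Jacobian determinant $1+o(1)$ uniformly. Therefore
$$\mathsf h(\tilde G\mid T)\ge\mathsf h(G)-R_k-o(1).$$
For every coordinate of $\tilde G$, put $\rho_n=\mathsf h_0-\mathsf h(\tilde G_n\mid T)$. Subadditivity of entropy gives $\sum_n\rho_n\le R_k+o(1)$. Since $\mathbb E\tilde G_n^2=1+o(1)$, we also have $\rho_n\ge-o(1)$. Hence
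$$\sum_{n=2}^m\max(\rho_n,0)\le R_k+o(1). \tag{14}$$

*Step 3: From entropy to squared error.* Conditioning on $\mathbf 1_{\mathcal E}$ lowers entropy by at most the entropy of this indicator, which is $o(1)$. Apply the Gaussian maximum entropy bound to $\tilde G_n-\hat\eta_n$ on $\mathcal E$, and to $\tilde G_n$ on $\mathcal E^c$. This yields
$$-\rho_n\le\frac{1-\varepsilon_k}2\log\frac{e_n}{1-\varepsilon_k}+\frac{\varepsilon_k}2\log\frac2{\varepsilon_k}+o(1).$$
Because $\rho_n=O(\log k)$ and $\varepsilon_k\log k\to0$, it follows that $e_n\ge(1-o(1))e^{-2\rho_n}$. By (14) and (7), $\sum_n\lambda_ne_n\ge(1-o(1))W_k$. Together with (13), this proves $\delta\ge(1-o(1))W_k$. ∎

### A.3 Proof of Propositions 1 and 2: Upper Bounds

Let $T_1=\lfloor\kappa_1\rceil$. By Lemma 5(i), $I(T_1;v)\le C/k$. When $kR_k\to\infty$, the remaining budget $R_k-C/k$ is eventually positive. Let $(\rho_n)$ attain (7) at that budget. With independent standard normal variables $Z_n$, set
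$$T_n=\Big(\frac{e^{2\rho_n}-1}{\mathbb E\eta_n^2}\Big)^{1/2}\eta_n+Z_n\quad(2\le n\le m),\qquad T=(T_1,\dots,T_m).$$
Since $\mathbb ET_n^2=e^{2\rho_n}$, the chain rule gives
$$I(T;v)\le I(T_1;v)+\sum_{n=2}^m\big(\mathsf h(T_n)-\mathsf h_0\big)\le R_k .$$

Let $\hat\eta_n$ be the multiple of $T_n$ closest to $\eta_n$ in $L^2$. By Lemma 2, $\hat\eta_n=O_*(1)$ and
$$\mathbb E(\eta_n-\hat\eta_n)^2=e^{-2\rho_n}\mathbb E\eta_n^2=(1+o(1))e^{-2\rho_n}.$$
The corresponding $\hat\kappa_n$ in (11) are $O_*(k^{-1})$. Lemma 4(ii), (12) and (10) give $I(y;x\mid T)\le(1+o(1))W_k$.

For Proposition 1(iii), use $T=T_1$ and $\hat\eta=0$. The same argument bounds the loss by $(1+o(1))\lambda_2$, and Appendix A.2 supplies the matching lower bound. ∎

### A.4 Proof of Proposition 3

Since $a^*\ne0$, the errors are not Gaussian, and the lemmas apply with $m=2$. Take $T=(\lfloor\kappa_1\rceil,\lfloor\kappa_2\rceil)$. Lemma 5(ii) bounds its leakage by $\frac12\log k+C$. Moreover $\kappa_2-\lfloor\kappa_2\rceil=O_*(k^{-3})$. Lemma 4(ii), with $\hat\kappa_2=\lfloor\kappa_2\rceil$, therefore bounds its loss by $O(k^{-5+\epsilon})$. ∎

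### A.5 Technical Lemmas

Assumption 1 gives $\psi(v-s)\le\psi(v)-s\psi'(v)+Cs^2$. Integrating $e^{-\psi(v-s)}$ over $v$ shows that $\mathbb Ee^{s\psi'(V)}\le e^{Cs^2}$. So $\psi'(V)$ has all moments, and integration by parts gives
$$\mathbb E[\psi'(V)]=0,\qquad \mathbb E[\psi_1\psi_n]=\mathbb E[\psi^{(n+1)}(V)]. \tag{15}$$
In particular $J=\mathbb E\psi_1^2>0$, and (9) solves the normal equations of (3).

Fix $N=2m+4$ and $M=3N+2$. We work in the finite-dimensional space of polynomials in $h\in\mathbb R^d$ with degree at most $M$ and no constant term. For $b\in\mathbb R^d$, define
$$S(h)=\frac1k\sum_{j=1}^k\sum_{n=1}^M\frac{(-\beta_j'h)^n}{n!}\psi^{(n)}(v_j),\qquad Q_b(h)=\frac{b'h+|h|^2/2}{k}.$$
Moment bounds for independent sums give $S-\mathbb ES=O_*(k^{-1/2})$. The polynomial $\mathbb ES$ has no linear term, and it converges to a polynomial $\bar S$ with $\nabla^2\bar S(0)=J\Sigma_\beta$.

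For small $\theta$, let $h_\theta$ be the solution near zero of $\nabla\bar S(h_\theta)=\theta\alpha$. Then $h_0=0$ and $\dot h_0=w$.

**Lemma 1 (Posterior expansion).**

i) $\alpha'z-\kappa_1=O_*(k^{-1/2})$.

ii) On a convex neighborhood of $\bar S$ there are, for each $n\ge1$, functions $F_{n,k}$ that are bounded in $C^2$ and converge in $C^2$ to a function $F_n$. On an overwhelming event,
$$\kappa_n=\mathbf 1\{n=1\}\,\alpha'z+k^{1-n}F_{n,k}(S+Q_z)+O(k^{-N}). \tag{16}$$
The derivative of $F_n$ in the direction of a polynomial $q$ is
$$DF_n(\bar S)[q]=-\frac{d^n}{d\theta^n}\,q(h_\theta)\Big|_{\theta=0}. \tag{17}$$

*Proof.* **Part i).** Choose $b_0$ with $\mathbb E\tanh(V-b_0)=0$. Let $\tilde z(x)$ minimize the convex function
$$t\mapsto\sum_j\log\cosh(x_j-b_0-\beta_j't).$$
Its gradient at $z$ is $O_*(k^{1/2})$. On $|t-z|\le1$, its Hessian dominates
$$\sum_j\beta_j\beta_j'\,\mathrm{sech}^2\big(|v_j-b_0|+\sup_i|\beta_i|\big).$$
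By Hoeffding's inequality, this matrix dominates $ck\mathbb I_d$ on an overwhelming event. By convexity, $|\tilde z-z|\le k^{-1/2+\epsilon}$ is then overwhelming for each $\epsilon>0$.

Let $z^\dagger$ be drawn from the posterior of $z$, conditionally independently of $(z,v)$ given $x$. The pairs $(z^\dagger,x)$ and $(z,x)$ have the same law, so the same bound holds for $|\tilde z-z^\dagger|$. Both $z$ and $z^\dagger$ are standard normal, and thus
$$z^\dagger-z=O_*(k^{-1/2}). \tag{18}$$
Taking the expectation given $(z,v)$ proves Part i).

**Part ii).** Choose a small ball $\mathbb B$ around zero, and a smooth cutoff $\chi\geq0$ supported in $\mathbb B$ and equal to one near zero. All polynomials $P$ close enough to $\bar S$ are uniformly strongly convex on $\mathbb B$. Their minimizers $h_P$ on $\mathbb B$ depend smoothly on $P$ and lie well inside $\{\chi=1\}$. Substituting $h=h_P+s/\sqrt k$ gives
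$$\int\chi e^{-kP}dh=k^{-d/2}e^{-kP(h_P)}a_k(P),\qquad a_k(P)=\int\chi(h_P+s/\sqrt k)\,e^{-s'Hs}\,ds,$$
where $H=\int_0^1(1-\tau)\nabla^2P(h_P+\tau s/\sqrt k)\,d\tau$.

On the support of the integrand, $H$ is uniformly positive definite and has bounded derivatives in $P$. Hence $a_k\ge c$, and each derivative of $\log a_k$ is bounded uniformly in $k$.

Let $\Pi_P$ be the law with density proportional to $\chi e^{-kP}$. Define $k^{1-n}F_{n,k}(P)$ to be the $n$-th cumulant of $\alpha'h$ under $\Pi_P$. Differentiating the cumulant generating function gives
$$F_{n,k}(P)=\frac{d^n}{d\theta^n}\Big[\max_{h\in\mathbb B}\{\theta\alpha'h-P(h)\}+\frac1k\log a_k(P-\theta\alpha'h)\Big]_{\theta=0}.$$
The first term defines $F_n$. The second is $O(1/k)$ in $C^2$, after shrinking the neighborhood if necessary. The envelope theorem gives (17).

Given $(z,v)$, the density of $h=z^\dagger-z$ is proportional to
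$$\exp\Big(-\sum_j\psi(v_j-\beta_j'h)-kQ_z(h)\Big).$$
On $|h|\le k^{-1/3}$, this exponent differs from $-k(S+Q_z)$ by a constant plus $O(k^{1-(M+1)/3})=O(k^{-N})$.

On an overwhelming event, the region $|h|>k^{-1/3}$ contributes $O(k^{-N})$ to the mass and to the first $n$ moments of both this law and $\Pi_{S+Q_z}$. For the former, use (18) and Markov's inequality. For the latter, use strong convexity and the fact that the minimizer is $O(k^{-2/5})$.

The two laws therefore have moments, and hence cumulants, that agree up to $O(k^{-N})$. This is (16). ∎

**Lemma 2 (Fluctuations).** In Cases I and II, $\Gamma_2,\dots,\Gamma_m>0$ and $\ddot h_0=a^*$. Put $\bar\kappa_n=k^{1-n}F_{n,k}(\mathbb ES)$ for $n\ge2$. Then $\kappa_n-\bar\kappa_n=O_*(k^{-m-1/2})$ for each $n>m$.

There are also lower triangular matrices $L_k$, converging to a matrix with diagonal entries $\sqrt{\Gamma_n}$, such that the vector in (11) satisfies
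$$\eta=\eta^0+O_*(k^{-1/2}).$$
Here $\eta^0$ is a linear function of $\sqrt k(S-\mathbb ES)$ with bounded coefficients and identity covariance.

*Proof.* We first prove positivity. If $\Gamma_2=0$, fix a value of $B$ with $w'B\ne0$ at which the residual in (3) vanishes. This gives $\psi''-J=a\psi'$ for some real $a$. Then $\psi'''=a\psi''$, and boundedness forces $\psi''$ to be constant. So the errors are Gaussian.

In Case II, a linear relation among $\psi'',\dots,\psi^{(M+1)}$ would make $\psi''$ a bounded solution of a homogeneous linear differential equation with constant coefficients. Such a solution is a trigonometric polynomial, contrary to Assumption 3. Fixing a nonzero value of $B$ and differentiating in $V$ shows that $B\psi_1,\dots,B^M\psi_M$ are linearly independent too. Hence $\Gamma_n>0$.

Next, Taylor's theorem in (16) gives the claim for $n>m$. For $2\le n\le m$ it gives
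$$k^{n-1/2}(\kappa_n-\bar\kappa_n)=DF_{n,k}(\mathbb ES)\big[\sqrt k(S-\mathbb ES)\big]+O_*(k^{-1/2}).$$
The covariance matrix of these linear terms converges to the covariance matrix of
$$\zeta_n=DF_n(\bar S)[q],\qquad q(h)=\sum_{i=1}^M\frac{(-B'h)^i}{i!}\psi_i .$$
By (15), $\mathbb E[B\psi_1q(h)]=-\nabla\bar S(h)+O(|h|^M)$. At $h=h_\theta$ this equals $-\theta\alpha+O(\theta^M)$. So (17) shows that $\zeta_2,\dots,\zeta_m$ are orthogonal to every coordinate of $B\psi_1$.

By (17),
$$-\zeta_2=(w'B)^2\psi_2-(\ddot h_0'B)\psi_1 .$$
Orthogonality identifies this as the residual in (3). Thus $\ddot h_0=a^*$ and $\mathbb E\zeta_2^2=\Gamma_2$.

When $d=1$, $\zeta_n$ equals $\pm(wB)^n\psi_n$ plus a combination of the $B^i\psi_i$ with $i<n$. These lower terms span the same space as $B\psi_1,\zeta_2,\dots,\zeta_{n-1}$. By orthogonality to $B\psi_1$, the squared distance from $\zeta_n$ to the span of $\zeta_2,\dots,\zeta_{n-1}$ is $\Gamma_n$.

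Taking $L_k$ to be the Cholesky factor of the covariance of the linear terms completes the proof. ∎

**Lemma 3 (Gaussian coordinates).** In Cases I and II, there is a standard normal vector $G$ of fixed dimension, generated from $v$ and independent randomness, whose indices include $2,\dots,m$. There are also diffeomorphisms $\Phi_t$, measurable in $t\in\mathbb R$, with $\sup_t\|\Phi_t-\mathrm{id}\|_{C^1}\to0$. On an event of probability $1-O(k^{-c})$, for all $|t|\le k^{1/10}$,
$$\sum_{n=2}^m\lambda_n\big(\eta_n-\Phi_t(G)_n\big)^2\le o(W_k)+Ck^{-3}(\kappa_1-t)^2,$$
where the $o(W_k)$ term is deterministic.

*Proof.* We use two published bounds. Consider a sum of independent centered variables $X_j$ with total variance one, and put $\ell=\sum_j\mathbb E|X_j|^3$.

- The $L^1$ Wasserstein distance from the sum to $\mathcal N(0,1)$ is at most $\ell$ (Goldstein, 2010).
- Its characteristic function differs from $e^{-\omega^2/2}$ by at most $16\ell|\omega|^3e^{-\omega^2/3}$ for $|\omega|\le1/(4\ell)$ (Petrov, 1975, Chapter V, Lemma 1).

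**Case I.** The first bound and Lemma 2 give a scalar $G$, coupled to $\eta^0$, with $\mathbb E|\eta_2-G|=O(k^{-1/2+\epsilon/2})$. Thus $|\eta_2-G|\le k^{-1/2+\epsilon}$ with probability $1-O(k^{-\epsilon/2})$. Take $0<\epsilon<1/2-r$ and $\Phi_t=\mathrm{id}$.

**Case II.** *Step 1: Coupling.* The limiting covariance of $\sqrt k(S-\mathbb ES)$ is nonsingular, by the proof of Lemma 2. We can therefore write
$$S=\mathbb ES+k^{-1/2}A_kU,$$
where $A_k$ and $A_k^{-1}$ are bounded, $U\in\mathbb R^M$ has identity covariance, and $(U_2,\dots,U_m)=\eta^0$.

Let $X(v)=(\psi'(v),\dots,\psi^{(M)}(v))$. The coordinates of its derivative are linearly independent functions. So the map $(v_1,\dots,v_M)\mapsto\sum_iX(v_i)$ has nonzero Jacobian somewhere, and a sum of $M$ independent copies of $X(V)$ has an absolutely continuous component. The Riemann–Lebesgue lemma then gives
$$\sup_{|\omega|\ge a}|\mathbb Ee^{i\omega'X(V)}|<1\quad\text{for every }a>0 .$$

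The second published bound, applied to projections of $U$, gives
$$|\mathbb Ee^{i\omega'U}-e^{-|\omega|^2/2}|\le Ck^{-1/2}|\omega|^3e^{-|\omega|^2/3}\quad\text{for }|\omega|\le c\sqrt k .$$
For larger $\omega$, $|\mathbb Ee^{i\omega'U}|$ is exponentially small in $k$, because a positive fraction of the loadings are bounded away from zero.

Let $Z$ be an independent standard normal vector. By Fourier inversion, the density of $U+k^{-N}Z$ is uniformly within $Ck^{-1/2}$ of the standard normal density. Integrate over the ball of radius $\log k$, and use the normal tail bound outside it. This shows that the total variation distance is $O(k^{-1/3})$. A maximal coupling gives a standard normal $G$ with
$$|U-G|\le k^{1-N}\quad\text{with probability }1-O(k^{-1/3}).$$

*Step 2: Eliminating the factor.* For $|t|,|g|\le2k^{1/10}$ and $|b|\le\sqrt k$, put
$$P(g,b)=\mathbb ES+k^{-1/2}A_kg+Q_b .$$
The function $b\mapsto\alpha b+F_{1,k}(P(g,b))$ equals $\alpha b+O(1)$ and has derivative $\alpha+O(1/k)$. It therefore takes the value $t$ at a unique point $b(t,g)$. This point is $O(k^{1/10})$ and has bounded first derivatives. Define
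$$\Xi_t(g)=L_k^{-1}\Big(\sqrt k\,\big[F_{n,k}(P(g,b(t,g)))-F_{n,k}(\mathbb ES)\big]\Big)_{n=2}^m .$$
By the $C^2$ bounds and the choice of $U$, the difference $\Xi_t(g)-(g_2,\dots,g_m)$ and its $g$-derivative are $O(k^{-3/10})$. The $t$-derivative of $\Xi_t(g)$ is bounded.

Multiply this difference by a smooth cutoff with bounded gradient that equals one on $|g|\le k^{1/10}$ and is supported in $|g|<2k^{1/10}$. Add the result to coordinates $2,\dots,m$ of the identity map. This defines $\Phi_t$ for $|t|\le k^{1/10}$. For other $t$, take $\Phi_t=\mathrm{id}$. These maps are uniformly $C^1$-close to the identity, so they are diffeomorphisms for large $k$.

On an overwhelming event, (16) gives first $z=b(\kappa_1,U)+O(k^{-N})$ and then $\eta=\Xi_{\kappa_1}(U)+O(k^{m-N})$. Combining this with Step 1, with probability $1-O(k^{-1/3})$ we have
$$|\eta_n-\Phi_t(G)_n|\le C\big(k^{m-N}+|\kappa_1-t|\big)$$
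for all $|t|\le k^{1/10}$ and $2\le n\le m$. Since $\lambda_n=O(k^{-3})$, the claim follows from (10). ∎

**Lemma 4 (Sufficiency loss as squared error).**

i) Suppose $I(y;x\mid T)=O(k^{-3})$, and let $\hat\kappa_n$ be the cumulants of $\alpha'z$ given $T$. There is an event $\mathcal A$ of probability $1-O(k^{-c})$ such that
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{n=1}^m\frac{(\kappa_n-\hat\kappa_n)^2}{2\,n!}\Big]\le(1+o(1))\,I(y;x\mid T).$$

ii) Suppose $T$ determines $\lfloor\kappa_1\rceil$, and let $\hat\kappa_2,\dots,\hat\kappa_m$ be any functions of $T$ that are $O_*(k^{-1})$. For every $\epsilon>0$,
$$I(y;x\mid T)\le(1+o(1))\sum_{n=2}^m\frac{\mathbb E(\kappa_n-\hat\kappa_n)^2}{2\,n!}+O(k^{-2m-1+\epsilon}).$$

*Proof.* Put $\Delta=\alpha'z-\hat\kappa_1$ in Part i), and $\Delta=\alpha'z-\lfloor\kappa_1\rceil$ in Part ii). Then $s=\Delta+u$ is a shift of $y$ by a function of $T$.

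Let $p$ and $\bar p$ be the densities of $s$ given $(x,T)$ and given $T$. Let $\mu_n$ and $\bar\mu_n$ be the corresponding conditional moments of $\Delta$. With $K=\mathrm{KL}(p\|\bar p)$, we have $\mathbb EK=I(y;x\mid T)$. The Hermite polynomials, normalized by $\int\mathrm{He}_n^2\,\phi=n!$, satisfy $\int\mathrm{He}_n\,p=\mu_n$ and $\int\mathrm{He}_n\,\bar p=\bar\mu_n$.

We use two elementary facts. First, the maps between finitely many moments and cumulants are polynomial, with identity derivative at zero. Second,
$$\frac{3(p-\bar p)^2}{2(p+2\bar p)}\le p\log\frac p{\bar p}-p+\bar p\le\frac{(p-\bar p)^2}{2\min(p,\bar p)}. \tag{19}$$
To see (19), write the middle term as $(p-\bar p)^2\int_0^1\frac{1-\tau}{\bar p+\tau(p-\bar p)}\,d\tau$. The upper bound is then immediate, and the lower bound follows from Jensen's inequality.

**Part i).** By (19) and the Cauchy–Schwarz inequality, every polynomial $f$ satisfies
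$$\Big(\int f\,(p-\bar p)\Big)^2\le2K\int f^2\,\frac{p+2\bar p}3 . \tag{20}$$
Taking $f(s)=s+\hat\kappa_1$ gives $\mathbb E|\kappa_1-\hat\kappa_1|\le(2\,\mathbb EK\,\mathbb Ey^2)^{1/2}$. With Lemma 1(i), this shows $\mathbb E|\Delta|=O(k^{-1/3})$. All moments of $\Delta$ are bounded, so
$$\mathbb E|\Delta|^n\le\big(\mathbb E|\Delta|\ \mathbb E|\Delta|^{2n-1}\big)^{1/2}=O(k^{-1/6}).$$

Let $\mathcal A$ be the event that $|\mu_n|,|\bar\mu_n|\le k^{-1/12}$ for $1\le n\le2m$. It has probability $1-O(k^{-1/12})$. Now take
$$f=\sum_{n=1}^m\frac{\mu_n-\bar\mu_n}{n!}\,\mathrm{He}_n,\qquad \Theta=\sum_{n=1}^m\frac{(\mu_n-\bar\mu_n)^2}{n!}.$$
The left side of (20) is $\Theta^2$. Expanding $f^2$ in Hermite polynomials shows that, on $\mathcal A$, the integral on the right is $(1+o(1))\Theta$. Hence $\Theta/2\le(1+o(1))K$ uniformly on $\mathcal A$.

Both moment vectors tend to zero uniformly on $\mathcal A$. Replacing them by the cumulant vectors therefore changes $\Theta$ by a factor $1+o(1)$. Taking expectations proves Part i).

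**Part ii).** Here $\Delta=O_*(k^{-1/2})$. Jensen's inequality gives
$$p(s)\ge\phi(s)e^{\mu_1s-\mu_2/2},\qquad \bar p(s)\ge\phi(s)e^{\bar\mu_1s-\bar\mu_2/2}. \tag{21}$$
Put $A=4m+4$. We split the expected integral of the middle term of (19) according to the set
$$\mathcal G=\{s^2\le2A\log k\}\cap\{\mu_2,\bar\mu_2\le k^{-1/2}\}.$$

The complement of $\mathcal G$ has probability $O(k^{-A})$ whether $s$ is drawn from $p$ or from $\bar p$, since the marginal law of $s$ is the same in both cases. By (21) and $p\le\phi(0)$, we have $\log(p/\bar p)\le s^2+\bar\mu_2$. The Cauchy–Schwarz inequality bounds the contribution of the complement by $O(k^{-A/2})$.

On $\mathcal G$, (21) gives $\min(p,\bar p)\ge(1-o(1))\phi$, and $\phi\ge ck^{-A}$. Taylor's theorem for $\phi(s-\Delta)$ gives, uniformly in $s$,
$$p-\bar p=\phi\sum_{1\le n<2A}\frac{\mu_n-\bar\mu_n}{n!}\,\mathrm{He}_n+O_*(k^{-A}).$$
The upper bound in (19) and orthogonality now yield
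$$I(y;x\mid T)\le(1+o(1))\sum_{1\le n<2A}\frac{\mathbb E(\mu_n-\bar\mu_n)^2}{2\,n!}+O(k^{-2m-1}).$$

Since $\bar\mu_n=\mathbb E[\mu_n|T]$, replacing it by any other function of $T$ can only increase the right side. Use the formal moments associated with the cumulant vector
$$(0,\hat\kappa_2,\dots,\hat\kappa_m,\bar\kappa_{m+1},\dots,\bar\kappa_{2A-1}).$$
The $\mu_n$ correspond to $(\kappa_1-\lfloor\kappa_1\rceil,\kappa_2,\dots,\kappa_{2A-1})$. Both vectors are $O_*(k^{-1})$, so on an overwhelming event passing from moments to cumulants costs a factor $1+o(1)$.

The first entries of the two vectors differ by $O_*(k^{-m-1})$. By Lemma 2, the entries with $n>m$ differ by $O_*(k^{-m-1/2})$. This proves Part ii). ∎

**Lemma 5 (Leakage of rounded cumulants).**

i) $I(\lfloor\kappa_1\rceil;v)=O(1/k)$.

ii) If $a^*$ and $\alpha$ are linearly independent, then $I(\lfloor\kappa_1\rceil,\lfloor\kappa_2\rceil;v)\le\frac12\log k+O(1)$.

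*Proof.* Let $S^\flat=S$ if $|S-\mathbb ES|\le k^{-1/4}$, and $S^\flat=\mathbb ES$ otherwise. Let $z^\flat$ be the projection of $z$ onto the ball of radius $\sqrt k$. Define
$$\tilde\kappa_1=\alpha'z+F_{1,k}(S^\flat+Q_{z^\flat}),\qquad \tilde\kappa_2=\frac1kF_{2,k}(S^\flat+Q_{z^\flat})-\frac{a^{*\prime}(z-z^\flat)}{k^2}.$$
By (16), $\tilde\kappa_n=\kappa_n+O(k^{-N})$ on an overwhelming event, for $n=1,2$. We first bound the leakage of these surrogates.

Given $v$, the difference $\tilde\kappa_1-\alpha'z$ is $O(1/k)$-Lipschitz in $z$. Condition also on the component of $z$ orthogonal to $\alpha$. A change of variables shows that $\tilde\kappa_1$ has bounded conditional density and that
$$\mathsf h(\tilde\kappa_1\mid v)\ge\mathsf h(\alpha'z)-O(1/k).$$
Since $\mathrm{Var}(\kappa_1)\le|\alpha|^2$, the maximum entropy bound gives $\mathsf h(\tilde\kappa_1)\le\mathsf h(\alpha'z)+O(1/k)$. Thus $I(\tilde\kappa_1;v)=O(1/k)$.

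For Part ii), (17) and Lemma 2 give $DF_2(\bar S)[b'h]=-b'a^*$. Given $v$, the function $k^2\tilde\kappa_2+a^{*\prime}z$ is therefore $o(1)$-Lipschitz in $z$, uniformly in $v$.

Condition also on the component of $z$ orthogonal to $\alpha$ and $a^*$. Then $(\tilde\kappa_1,k^2\tilde\kappa_2)$ is an $o(1)$-Lipschitz perturbation of the nondegenerate normal vector $(\alpha'z,-a^{*\prime}z)$. Its conditional density is bounded, so its entropy given $v$ is at least $-C$. By Lemma 2, its coordinates have variances $O(1)$ and $O(k)$. Hence
$$I(\tilde\kappa_1,\tilde\kappa_2;v)\le\tfrac12\log k+O(1).$$

It remains to pass to the rounded cumulants. In each part, the surrogates involved have densities $O(k^2)$, and the grid has $O(k^{m+2})$ cell boundaries. So the rounded cumulants differ from the rounded surrogates with probability $O(k^{m+4-N})=O(k^{-2})$. By Fano's inequality, the entropy of the former given the latter is $O(k^{-2}\log k)$. The leakage of the rounded cumulants exceeds that of the surrogates by at most this amount, which proves both parts. ∎
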